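# On the Accuracy of Orthogonalized and Stepwise Subset Selection for Collinear, Walk-Summable Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection (BS) estimates the mean of a $k$-sparse Gaussian linear model with squared error of order $\sigma^2k\log p$ for every design, but it is NP-hard. The standard guarantees for feasible methods deteriorate polynomially as the predictors become collinear. Tian, Hurvich and Simonoff (2019) proposed best orthogonalized subset selection (BOSS), which costs a single least squares (LS) fit, and supported it by simulations. We prove guarantees for walk-summable designs, whose inverse Gram matrix is diagonally dominant after rescaling. These include autoregressive, one-factor, tree, change-point and all multivariate totally positive structures, however strong the correlations. The coefficients are unrestricted, and $\sigma$ is taken as known. For every full-rank walk-summable design, BOSS with a small change to its ordering rule satisfies the oracle inequality of BS up to the logarithm of the variance inflation factors. The original ordering does so for Markov designs and designs with bounded orthogonal blocks. In the same class, forward stepwise selection and the lasso can have error of order $\sigma^2p$ at every point of their paths. We also show that a stepwise rule that looks one step ahead removes the dependence on collinearity altogether. It attains the rate of BS in polynomial time for Gaussian predictors with any unknown walk-summable covariance, provided that $n\ge Ck\log p$.

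## 1 Introduction

Consider the model
$$y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where the unknown mean $\mu\in\mathbb R^n$ is to be estimated using a design matrix $X=[x_1,\dots,x_p]$, $p\ge2$. The design is fixed unless stated otherwise, and $\mu$ need not lie in its column space. For a set $T$ of predictors, $P_T$ is the projection onto the span of $X_T$, and
$$\mathrm{RSS}(T)=\|(I-P_T)y\|^2,\qquad \delta_T=\|(I-P_T)\mu\|.$$
The letter $C$ denotes an absolute constant.

### 1.1 Best subset selection and collinearity

Suppose that BS is tuned by a penalty of order $\sigma^2\log p$ per predictor. Then, with high probability,
$$\|\hat\mu-\mu\|^2\le C\min_T\left\{\delta_T^2+\sigma^2(|T|+1)\log p\right\}\tag{1}$$
for every design (Foster and George, 1994; Birgé and Massart, 2001). However, BS is NP-hard (Natarajan, 1995). Under a complexity assumption, no polynomial-time estimator with $k$-sparse output achieves its rate on all designs (Zhang et al., 2014).

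Guarantees for feasible methods usually exclude strong collinearity. The lasso is analyzed under restricted eigenvalue conditions (Bickel et al., 2009). Forward stepwise selection (FS) and forward-backward selection are analyzed under sparse eigenvalue conditions or the related submodularity ratio (Das and Kempe, 2011; Zhang, 2011; Kozbur, 2017). One pair of nearly identical predictors can make these bounds uninformative.

Several ill-conditioned problems are known to be tractable. Kelner et al. (2021) treated dependency graphs of low treewidth, and Kelner et al. (2023) treated covariances with few outlying eigenvalues. Chandrasekaran et al. (2025) treated randomly chosen supports. Closest to our setting, Kelner et al. (2020) analyzed greedy regression within attractive and walk-summable Gaussian graphical models. There the response and the predictors must belong to the class *jointly*, which restricts the regression coefficients. Our assumption concerns the predictors alone.

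Tian, Hurvich and Simonoff (2019) took a different approach. Their method BOSS orders the predictors by FS, orthogonalizes them, and keeps the largest coefficients in the resulting basis. In their simulations it improved on FS when highly correlated predictors had opposite effects. They gave no bound on its error, and left the study of other ordering rules open. We ask when such a method has the accuracy (1).

### 1.2 Walk-summable designs

A symmetric matrix $B$ is diagonally dominant if $B_{uu}\ge\sum_{v\ne u}|B_{uv}|$ for all $u$. We call a positive definite matrix $\Sigma$ **walk-summable** if $\Delta\Sigma^{-1}\Delta$ is diagonally dominant for some positive diagonal matrix $\Delta$. The name comes from Malioutov et al. (2006). A design is walk-summable if $X^TX$ is, which requires $p\le n$.

The class contains every $\Sigma$ whose inverse has nonpositive off-diagonal entries, as is seen by taking $\Delta=\mathrm{diag}(\Sigma\mathbf 1)$. These are the covariances of multivariate totally positive (MTP$_2$) Gaussian vectors. The class is closed under sign changes of the predictors, so it contains all tree-structured and one-factor covariances. It is also closed under omitting predictors (Lemma 1). All five covariance structures simulated by Tian et al. (2019) belong to it. Membership places no bound on the condition number or on the treewidth.

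We measure collinearity by the variance inflation factors $\mathrm{VIF}_u=\|x_u\|^2[(X^TX)^{-1}]_{uu}$, and define
$$D(T)=\sum_{u\in T}\left(2+\log\mathrm{VIF}_u\right).$$

### 1.3 Organization and contributions

Section 2 studies BOSS on fixed designs. Section 3 treats random designs and allows $p>n$. Section 4 examines whether the class can be enlarged, and Section 5 lists open questions. All proofs are in the Supplementary Materials. The findings are as follows.

- On every walk-summable design, noiseless FS recovers any $k$-sparse coefficient vector in at most $2k$ steps (Corollary 1.1).
- With noise, FS and the lasso can be no better in order than full LS, even for two active predictors and oracle tuning (Theorem 3).
- BOSS with a gated ordering satisfies (1), with $D(T)$ in place of $|T|$, on every walk-summable design. The original ordering does so for Markov and bounded-block designs (Theorem 2 and Corollary 2.1).
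- Stepwise selection that may add two predictors at once attains the rate $\sigma^2k\log p$, with no dependence on collinearity, for Gaussian predictors with walk-summable covariance and $n\ge Ck\log p$ (Theorem 4 and Corollary 4.1).
- The next class in the factor-width hierarchy is already as difficult as the class of all full-rank designs (Theorem 5).

## 2 Best orthogonalized subset selection

Throughout this section $X$ is walk-summable.

### 2.1 Two ordering rules

Given an ordering, let $S_j$ be the set of the first $j$ predictors. At step $j$, write $\tilde x_u=(I-P_{S_{j-1}})x_u$. The *score* of a remaining predictor $u$ is $|\tilde x_u^Ty|/\|\tilde x_u\|$. Its square is the decrease in RSS from entering $u$. Let $M_j(y)$ be the largest score at step $j$.

> **Algorithm 1. BOSS with threshold $t$**
>
> 1. For $j=1,\dots,p$, enter a predictor $v$ by one of the following rules, and set $Q_j=\tilde x_v/\|\tilde x_v\|$.
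>    - *Greedy ordering:* enter a predictor with the largest score.
>    - *Gated ordering:* do the same if $M_j(y)>t$. Otherwise take an *idle step*, entering the remaining predictor with the smallest index.
> 2. Set $z_j=Q_j^Ty$ and $J=\{j:|z_j|>t\}$.
> 3. Return $\hat\mu_t=\sum_{j\in J}z_jQ_j$.

The greedy ordering is that of Tian et al. (2019). With it, $\hat\mu_t$ is the point on their solution path that minimizes $\mathrm{RSS}+t^2k_Q$, where $k_Q$ counts the retained orthogonalized predictors. The gated ordering stops searching whenever no score stands out from the noise. Both versions cost $O(np^2)$ operations.

### 2.2 An inequality for ordered orthogonalization

A mean that is sparse in $X$ is generally dense in $Q$. Each predictor entered ahead of the true ones absorbs some signal, and thresholding may discard many small pieces. The following deterministic result limits this loss.

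**Theorem 1** (Signal absorbed along an ordering). *Let $X$ be walk-summable. Fix any ordering and any set $T$, and let $V_j=P_{T\cup S_{j-1}}Q_j$. There are numbers $w_1,\dots,w_p\ge0$ such that*
$$\|V_j\|^2\le w_j,\qquad |V_j^Ty|\le\sqrt{w_j}\,M_j(y)\ \text{ for all }y\in\mathbb R^n,\qquad \sum_{j=1}^pw_j\le D(T).\tag{2}$$
*Moreover, among the steps that enter a predictor outside $T$, at most $|T|$ have $w_j\ge1$.*

The second bound in (2) involves the largest single score, rather than the norm of the unexplained signal. Under collinearity the latter can be arbitrarily larger. A signal that is hidden from all the scores therefore loses little energy to other predictors, and remains available to be found later.

**Corollary 1.1.** *If $X$ is walk-summable and $y=X\beta$ with $\|\beta\|_0=k$, then FS recovers $\beta$ exactly in at most $2k$ steps.*

**Remark:** The key step in the proof is a form of Foster's (1949) theorem on effective resistances. Electrical arguments were used for walk-summable models by Kelner et al. (2020). For the change-point design, Venkatraman (1992) showed that noiseless binary segmentation splits at true jumps. Corollary 1.1 is a counterpart for the whole class.

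### 2.3 The prediction error of BOSS

Let $N$ be the number of distinct unit vectors of the form $(I-P_S)x_u/\|(I-P_S)x_u\|$ with $u\notin S$.

**Theorem 2** (Oracle inequality for BOSS). *Let $X$ be walk-summable, and fix any $\mu\in\mathbb R^n$ and any set $T$. Put $\nu=4\sigma\sqrt{\log p}$ for the gated ordering, and $\nu=4\sigma\sqrt{\log N}$ for the greedy ordering. With probability at least $1-1/p$, simultaneously for all $t\ge4\nu$,*
$$\|\hat\mu_t-\mu\|\le\left(1+\frac{11\nu}{t}\right)\delta_T+4t\sqrt{D(T)+1},\tag{3}$$
*and $|J|\le 8D(T)+1+16\delta_T^2/t^2$.*

**Corollary 2.1.** *Let $X$ be walk-summable and take $t=4\nu$. With the gated ordering, with probability at least $1-1/p$,*
$$\|\hat\mu_t-\mu\|^2\le C\min_T\left\{\delta_T^2+\sigma^2(D(T)+1)\log p\right\}.$$
*The same holds with the greedy ordering if $(X^TX)^{-1}$ is tridiagonal (a Markov design). It also holds if $X^TX$ is block diagonal with blocks of size at most $b$, with $b+\log p$ in place of $\log p$.*

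If the variance inflation factors are bounded by a power of $p$, the bound exceeds (1) by at most one factor of $\log p$. No assumption is made on the signs, sizes or positions of the coefficients. Since (3) is simultaneous in $t$, the threshold may be computed from an estimate of $\sigma$, provided that it is at least $4\nu$.

One Markov example is the change-point design, with $p=n$, $(x_u)_i=\mathbf 1(i\ge u)$ and $\mathrm{VIF}_u\le2n$. Apart from the treatment of the intercept, greedy BOSS is then the top-down unbalanced Haar estimator of Fryzlewicz (2007). Corollary 2.1 gives an error of order $\sigma^2k\log^2n$ for any signal with $k$ constant pieces, without requiring balanced splits. Fryzlewicz (2018) obtained this order with a bottom-up construction.

### 2.4 Comparison with FS and the lasso

Greedy BOSS and FS use the same ordering, but FS must retain an initial segment of it. This restriction can be very costly.

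**Theorem 3** (FS and the lasso can fail in this class). *For every $\eta>0$ there is $c>0$ such that the following holds for all large $p$ and all $n\ge p$. There are a walk-summable design with unit-norm columns and a mean $\mu=X\beta$ with $\|\beta\|_0=2$ for which:*

1. *with probability at least $1-\eta$, every fit on the FS path and on the lasso path has squared error at least $c\sigma^2p$;*
2. *with probability at least $1-1/p$, BOSS with $t=4\nu$ has squared error at most $C\sigma^2\log^2p$, whichever ordering is used.*

The example is a correlated pair with opposite effects, as in the simulations of Tian et al. (2019). Examples of this kind for the lasso are well known; see Zhang et al. (2017).

## 3 Random designs and more predictors than observations

When the rows of $X$ are sampled from a walk-summable covariance, the sample Gram matrix need not be walk-summable, and Theorem 2 does not apply. We therefore use an approximate condition, with $\gamma\ge1$.

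**Condition W$(m,\gamma)$.** There is a walk-summable $\Sigma$ such that $v^T\Sigma v\le\|Xv\|^2\le\gamma\,v^T\Sigma v$ whenever $\|v\|_0\le m$.

With $\Sigma$ diagonal, this is the usual sparse eigenvalue condition. Here $\Sigma$ may be arbitrarily ill-conditioned, and it need not be known.

### 3.1 Looking one step ahead

An idle step helps BOSS because entering one member of a correlated pair exposes the other. One can instead try every idle step, and undo it unless it leads to a large improvement. This amounts to searching over pairs.

Call a set $S$ **$\ell$-stable** if

- deleting any one predictor increases the RSS by at least $\ell$, and
- adding any one or two predictors decreases the RSS by at most $3\ell$.

> **Algorithm 2. Pairwise stepwise selection at level $\lambda$**
>
> 1. Set $S=\emptyset$. Let $L$ be the smallest nonnegative integer with $2^L\lambda\ge\|y\|^2$.
> 2. For $\ell=2^L\lambda,2^{L-1}\lambda,\dots,\lambda$: while $S$ is not $\ell$-stable, make any deletion or addition that violates the definition.
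> 3. Return the final set $\hat S$ and the LS fit $P_{\hat S}y$.

Forward-backward selection with decreasing thresholds follows Zhang (2011). Enlarging the dictionary to overcome ill-conditioning is the theme of Kelner et al. (2023). For change-points, the search over pairs is an interval scan like that of Olshen et al. (2004). The new point is that pairs suffice for all walk-summable covariances.

### 3.2 Prediction error and support recovery

**Theorem 4** (Oracle inequality without a collinearity factor). *Fix $\mu$ and $T$. Let $\nu=4\sigma\sqrt{\log p}$ and $\lambda\ge16\gamma\nu^2$. Suppose that W$(m,\gamma)$ holds with $m=46\gamma^2(|T|+\delta_T^2/\lambda)$. With probability at least $1-1/p$, the following statements hold.*

1. *The output of Algorithm 2 satisfies $|\hat S\cup T|\le m$ and*
$$\|P_{\hat S}y-\mu\|\le\left(1+4\nu\sqrt{\gamma/\lambda}\right)\delta_T+4\sqrt{\gamma\lambda|T|}.$$
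2. *If $\mu=X_T\beta_T$ and $\beta_u^2/(\Sigma^{-1})_{uu}\ge20\gamma^2\lambda$ for all $u\in T$, then $\hat S=T$.*
3. *The algorithm uses $O\{np^2+(m+1)p^2\log(2+\|y\|^2/\lambda)\}$ arithmetic operations.*

**Corollary 4.1.** *Let the rows of $X$ be independent $N(0,\Sigma_0)$ vectors, independent of $\epsilon$, with $\Sigma_0$ walk-summable. Let $\mu=X\beta$ with $\|\beta\|_0=k\ge1$, and suppose that $n\ge Ck\log p$. Take $\lambda=512\sigma^2\log p$. With probability at least $1-2/p$, the LS coefficients $\hat\beta$ on $\hat S$ satisfy*
$$\frac1n\|X(\hat\beta-\beta)\|^2+(\hat\beta-\beta)^T\Sigma_0(\hat\beta-\beta)\le C\,\frac{\sigma^2k\log p}{n}.$$
*On the same event, $\hat S$ is the true support if $\beta_u^2/(\Sigma_0^{-1})_{uu}\ge C\sigma^2\log p/n$ for each nonzero $\beta_u$.*

The constants do not depend on $\Sigma_0$ or $\beta$, and the algorithm uses neither $\Sigma_0$ nor $k$. For $k\le p^{1-a}$ with fixed $a>0$, the rate cannot be improved even when $\Sigma_0=I$ (Raskutti et al., 2011).

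## 4 The extent of the class

A positive definite matrix has *factor width* at most $q$ if it is a sum of matrices $bb^T$ with $\|b\|_0\le q$. Inverse Gram matrices of width one correspond to orthogonal designs. Those of width at most two correspond to walk-summable designs (Boman et al., 2005). Width three already contains the general problem.

**Theorem 5** (Width three contains every design). *Let $X$ be any $n\times p$ matrix of full column rank. There is an $(n+p^2)\times(p+p^2)$ matrix $X^*$ of full column rank whose inverse Gram matrix has factor width at most three, and whose columns include those of $X$ padded with zeros.*

The construction uses only standard matrix factorizations. Appending $p^2$ independent $N(0,\sigma^2)$ variables to $y$ turns a regression on $X$ into an equally sparse regression on $X^*$. An efficient method satisfying (1) at width three would therefore give one for every full-rank design, and we know of no such method. The reduction is in the spirit of Kyng and Zhang (2017), who found a similar boundary for linear system solvers.

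## 5 Conclusion and future work

On walk-summable designs, ordering, orthogonalizing and thresholding achieves nearly the accuracy of BS at the cost of one LS fit, provided that the ordering is gated. A search over pairs achieves the rate of BS itself, including for Gaussian random designs with $p>n$. Neither result needs an eigenvalue condition.

Three questions remain. First, our bound for the original greedy ordering involves $\log N$, and we do not know whether $\log p$ suffices throughout the class. Second, we do not know whether the factor $\log\mathrm{VIF}$ is necessary for BOSS. Third, our thresholds are conservative and depend on $\sigma$. We have not analyzed the criterion AICc-hdf that Tian et al. (2019) recommend in practice.

---

# Supplementary Materials

## A Technical details

### A.1 Two standard lemmas

**Lemma 1.** *Let $\Sigma$ be walk-summable with scaling $\Delta$, and let $B=(\Sigma_{WW})^{-1}$ for a set $W$. Then $\Delta_WB\Delta_W$ is diagonally dominant. Consequently $B\preceq2\,\mathrm{diag}(B)$, and every principal submatrix of $B$ is a sum of matrices $bb^T$ with $\|b\|_0\le2$.*

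*Proof.* We may take $\Delta=I$. Removing an index $v$ from $W$ replaces $B_{uh}$ by $B_{uh}-B_{uv}B_{vh}/B_{vv}$. If $B$ is diagonally dominant, the absolute off-diagonal entries of the new row $u$ sum to at most
$$B_{uu}-|B_{uv}|+|B_{uv}|\frac{B_{vv}-|B_{uv}|}{B_{vv}}=B_{uu}-\frac{B_{uv}^2}{B_{vv}}.$$
This is the new diagonal entry, so the first claim follows by induction.

A diagonally dominant $B$ is the sum of a nonnegative diagonal matrix and the matrices
$$|B_{uv}|(e_u+\mathrm{sgn}(B_{uv})e_v)(e_u+\mathrm{sgn}(B_{uv})e_v)^T,\qquad u<v.$$
In particular it is positive semidefinite. The remaining claims follow because $2\,\mathrm{diag}(B)-B$ and the principal submatrices of $B$ are diagonally dominant. ∎

**Lemma 2.** *If $A$ is a fixed matrix with $0\preceq A\preceq aI$, then for $x>0$,*
$$P\left\{\epsilon^TA\epsilon>\sigma^2(2\,\mathrm{tr}A+3ax)\right\}\le e^{-x}.$$

*Proof.* Lemma 1 of Laurent and Massart (2000) gives this probability at the threshold $\sigma^2\{\mathrm{tr}A+2\sqrt{x\,\mathrm{tr}A^2}+2ax\}$. Also $2\sqrt{x\,\mathrm{tr}A^2}\le2\sqrt{ax\,\mathrm{tr}A}\le\mathrm{tr}A+ax$. ∎

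### A.2 Proof of Theorem 1 and its corollary

If $T$ is empty, take $w_j=0$. Otherwise, rescale the columns so that $\Theta=(X^TX)^{-1}$ is diagonally dominant. This changes none of $Q_j$, $V_j$, $M_j$ and $D(T)$.

Let $v_1,\dots,v_r$ be the predictors outside $T$, in their order of entry. For $0\le i\le r$, put
$$W_i=T\cup\{v_1,\dots,v_i\},\qquad B_i=(X_{W_i}^TX_{W_i})^{-1}.$$
Thus $B_0=(X_T^TX_T)^{-1}$ and $B_r=\Theta$. Each $B_i$ is diagonally dominant by Lemma 1. For $i\ge1$, define a vector $c_i$ and a matrix $L_i$, both indexed by $T$, by
$$c_i(u)=-\frac{B_i(u,v_i)}{\sqrt{B_i(v_i,v_i)}},\qquad L_i=\|c_i\|_1\,\mathrm{diag}(|c_i|)-c_ic_i^T.$$
The Cauchy–Schwarz inequality gives $L_i\succeq0$. Let $f_i=\mathrm{tr}(L_iX_T^TX_T)\ge0$.

**Lemma 3.** $\sum_{i=1}^rf_i\le|T|$.

*Proof.* For $u\in T$, let $a_i(u)=\sum_{h\le i}|B_i(u,v_h)|$. The Schur complement formula gives
$$a_{i-1}(u)\le a_i(u)-|B_i(u,v_i)|+|B_i(u,v_i)|\,\frac{\sum_{h<i}|B_i(v_i,v_h)|}{B_i(v_i,v_i)}.$$
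By diagonal dominance of row $v_i$, the last fraction is at most $1-\sum_{u'\in T}|B_i(u',v_i)|/B_i(v_i,v_i)$. Hence
$$a_{i-1}(u)\le a_i(u)-\|c_i\|_1|c_i(u)|.$$
Summing over $i$ yields
$$\sum_i\|c_i\|_1\,\mathrm{diag}(|c_i|)\preceq\mathrm{diag}(a_r)\preceq\Theta_{TT}.$$
The last step holds because $\Theta_{TT}-\mathrm{diag}(a_r)$ is diagonally dominant.

The Schur complement formula also gives $(B_{i-1})_{TT}=(B_i)_{TT}-c_ic_i^T$, so that $\sum_ic_ic_i^T=\Theta_{TT}-B_0$. Subtracting, we obtain $\sum_iL_i\preceq B_0$. Therefore $\sum_if_i\le\mathrm{tr}(B_0X_T^TX_T)=|T|$. ∎

*Proof of Theorem 1.* If step $j$ enters a member of $T$, then $V_j=Q_j$. The first two bounds in (2) hold with $w_j=1$.

Suppose that step $j$ enters $v=v_i$. Let $\tilde X_T=(I-P_{S_{j-1}})X_T$ and $G=\tilde X_T^T\tilde X_T$, so that $G\preceq X_T^TX_T$. Columns of $\tilde X_T$ for predictors already entered are zero.

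The vector $q_i=X_{W_i}B_ie_v/\sqrt{B_i(v,v)}$ is the normalized residual of $x_v$ on $X_{W_{i-1}}$. Since $S_{j-1}\subseteq W_{i-1}$, it is unchanged by $I-P_{S_{j-1}}$. Applying this projection to its definition gives
$$\sqrt{B_i(v,v)}\,\tilde x_v=q_i+\tilde X_Tc_i.\tag{4}$$
The first term on the right is orthogonal to the span of $X_{W_{i-1}}$, and the second lies in that span. Note that $W_{i-1}=T\cup S_{j-1}$. With $g_i=c_i^TGc_i$, it follows that
$$V_j=\frac{\tilde X_Tc_i}{\sqrt{1+g_i}},\qquad Q_j-V_j=\frac{q_i}{\sqrt{1+g_i}}.\tag{5}$$

For every $u\in T$ we have $|\tilde x_u^Ty|\le M_j(y)\sqrt{G_{uu}}$. By Cauchy–Schwarz,
$$\Big(\sum_{u\in T}|c_i(u)|\sqrt{G_{uu}}\Big)^2\le\|c_i\|_1\sum_{u\in T}|c_i(u)|G_{uu}=g_i+\mathrm{tr}(L_iG)\le g_i+f_i.$$
The first two bounds in (2) therefore hold with
$$w_j=\frac{g_i+f_i}{1+g_i}\le\log(1+g_i)+f_i.\tag{6}$$
Moreover, $w_j\ge1$ if and only if $f_i\ge1$. By Lemma 3, this happens at most $|T|$ times.

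It remains to sum the logarithms. Let $\rho_u$ be the squared norm of the residual of $x_u$ when it enters. By (4), $\rho_{v_i}=(1+g_i)/B_i(v_i,v_i)$. Compute $\det(X^TX)$ by Gram–Schmidt in the given order, and again in the order $T,v_1,\dots,v_r$. Equating the two expressions gives
$$\prod_{i=1}^r(1+g_i)=\frac{\det(X_T^TX_T)}{\prod_{u\in T}\rho_u}\le\prod_{u\in T}\|x_u\|^2\Theta_{uu}=\prod_{u\in T}\mathrm{VIF}_u.$$
Here we used Hadamard's inequality and $\rho_u\ge1/\Theta_{uu}$. Combining this with (6), Lemma 3, and the $|T|$ steps that enter members of $T$ gives $\sum_jw_j\le D(T)$. ∎

*Proof of Corollary 1.1.* Let $T$ be the support of $\beta$, and use the greedy ordering. By (5), $Q_j^Ty=V_j^Ty$. While the residual is nonzero we have $M_j(y)>0$, and so
$$M_j(y)=|Q_j^Ty|\le\sqrt{w_j}\,M_j(y)$$
forces $w_j\ge1$. At most $k$ such steps enter predictors outside $T$, and at most $k$ enter members of $T$. Once the residual vanishes, the coefficients equal $\beta$ because $X$ has full column rank. ∎

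### A.3 Proof of Theorem 2 and its corollary

Write $D=D(T)$, $\delta=\delta_T$, $h=|J|+1$ and $U_j=Q_j-V_j$. By (5), the $U_j$ lie in the column space of $X$ and have norm at most one. They are orthogonal to each other and to $X_T$. Thus, with $P_X$ the projection onto the column space,
$$\|(I-P_X)\mu\|^2+\sum_{j}(U_j^T\mu)^2\le\delta^2.\tag{7}$$

**Lemma 4.** *With probability at least $1-1/p$, simultaneously for all $t>0$,*
$$\sum_{j\in J}(Q_j^T\epsilon)^2\le\nu^2h,\qquad\sum_{j\in J}(U_j^T\epsilon)^2\le\nu^2h,\qquad\sum_{j=1}^p(V_j^T\epsilon)^2\le\nu^2(D+3h).$$

*Proof.* Under the gated ordering, $J$ is exactly the set of steps that are not idle. The whole ordering is determined by these steps and the predictors entered at them. For a given $h$ there are thus at most $p^{2(h-1)}$ possibilities for the ordering together with $J$.

Fix one possibility. The first two sums are quadratic forms in $\epsilon$ with trace at most $h$ and operator norm at most $1$. The third has trace at most $D$ by (2), and operator norm at most $4$ because $V_j=Q_j-U_j$. Apply Lemma 2 with $x=4h\log p$. Since $2\le3\log p$ and $\nu^2=16\sigma^2\log p$, this gives the stated bounds. The total failure probability is at most
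$$3\sum_{h\ge1}p^{2(h-1)-4h}\le4p^{-4}\le1/p.$$

Under the greedy ordering, each $Q_j$ and $U_j$ is a multiple of one of the $N$ unit vectors in the definition of $N$. Each nonzero $V_j$ is either one of those vectors, or the residual of one of them on another. All these vectors are therefore multiples of at most $N^2$ fixed unit vectors. The probability that any of the latter has inner product with $\epsilon$ exceeding $\nu$ in absolute value is at most
$$N^2e^{-\nu^2/(2\sigma^2)}=N^{-6}\le1/p.$$
Off this event the three bounds hold, the last because $\sum_j\|V_j\|^2\le D$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 4, and apply Theorem 1 to the realized ordering. Under either rule,
$$M_j(y)=|z_j|>t\ \text{ for }j\in J,\qquad M_j(y)\le t\ \text{ for }j\notin J.$$

We first bound $h$. At most $4D$ steps have $w_j>1/4$. For every other $j\in J$, (2) gives $|V_j^Ty|\le|z_j|/2$, and hence $|U_j^Ty|>t/2$. By (7), Lemma 4 and $t\ge4\nu$,
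$$(h-1-4D)\frac{t^2}{4}\le\sum_{j\in J}(U_j^Ty)^2\le2\delta^2+2\nu^2h\le2\delta^2+\frac{t^2h}{8}.$$
Therefore
$$h\le8D+2+16\delta^2/t^2,\tag{8}$$
which is the claimed bound on $|J|$.

Next, $Q_j^T\mu=U_j^T\mu+V_j^Ty-V_j^T\epsilon$. Consequently,
$$\mu-\hat\mu_t=\Big[(I-P_X)\mu+\sum_{j\notin J}(U_j^T\mu)Q_j\Big]+\sum_{j\notin J}(V_j^Ty)Q_j-\sum_{j\notin J}(V_j^T\epsilon)Q_j-\sum_{j\in J}(Q_j^T\epsilon)Q_j.$$
The bracketed term has norm at most $\delta$ by (7). The second term has norm at most $t\sqrt D$ by (2). Lemma 4 bounds the last two. Thus
$$\|\hat\mu_t-\mu\|\le\delta+(t+\nu)\sqrt D+(1+\sqrt3)\,\nu\sqrt h.$$
By (8), $\sqrt h\le\sqrt{8(D+1)}+4\delta/t$. Substituting this and using $\nu\le t/4$ gives (3). ∎

*Proof of Corollary 2.1.* Apply Theorem 2 to the minimizing set $T$, which is not random. It remains to bound $N$ in the two special cases.

If $(X^TX)^{-1}$ is tridiagonal, a Gaussian vector with covariance $X^TX$ is a Markov chain. The regression of $x_u$ on $X_S$ then involves only the nearest member of $S$ on each side of $u$, so $N\le p^3$. In the block diagonal case it involves only the block containing $u$, so $N\le p2^b$. ∎

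### A.4 Proof of Theorem 3

Let $e_1,\dots,e_p$ be orthonormal in $\mathbb R^n$, and set
$$x_1=\sqrt{1-1/p}\;e_1+\frac{e_2}{\sqrt p},\qquad x_2=\sqrt{1-1/p}\;e_1-\frac{e_2}{\sqrt p},\qquad x_j=e_j\quad(j\ge3).$$
Take $\mu=\sigma\sqrt p\,e_2=\sigma p(x_1-x_2)/2$. The inverse Gram matrix is diagonally dominant. Also $\mathrm{VIF}_1=\mathrm{VIF}_2=p^2/\{4(p-1)\}\le p$ and $N\le p+2$. Part 2 follows from Theorem 2 with $T=\{1,2\}$.

The variables $x_1^Ty$ and $x_2^Ty$ are $N(\pm\sigma,\sigma^2)$. Choose $a$, depending only on $\eta$, so that
$$R=\max(|x_1^Ty|,|x_2^Ty|)\le a\sigma$$
with probability at least $1-\eta/2$. Let $E=\{j\ge3:|e_j^Ty|>(a+1)\sigma\}$. By the law of large numbers, there is $c\in(0,1)$ such that $|E|\ge cp$ with probability at least $1-\eta/2$ for large $p$. Suppose that both events occur.

A fit that uses neither $x_1$ nor $x_2$ has squared error at least $\|\mu\|^2=\sigma^2p$. By orthogonality, FS enters all of $E$ before either of these predictors. From then on its squared error is at least $\sigma^2|E|$.

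The lasso objective $\frac12\|y-Xb\|^2+\lambda\|b\|_1$ separates over orthogonal blocks. It uses $x_1$ or $x_2$ only if $\lambda<R$. In that case soft thresholding gives every predictor in $E$ a coefficient of magnitude at least $\sigma$. The squared error is again at least $\sigma^2|E|$. ∎

### A.5 Proof of Theorem 4 and its corollary

Write $\delta=\delta_T$. For a set $S$, let $W=S\cup T$. Let $A=S\setminus T$ be the additional predictors and $O=T\setminus S$ the omitted ones. We work on the event that, for all $S$,
$$\|(P_W-P_T)\epsilon\|^2\le\nu^2|A|,\qquad\|(P_W-P_S)\epsilon\|^2\le\nu^2(|A|+|O|),\qquad\|P_T\epsilon\|^2\le\nu^2|T|.\tag{9}$$
There are at most $p^d$ sets $A$ of size $d$, and at most $p^d$ sets $S$ with $|A|+|O|=d$. The corresponding projections have rank at most $d$. Apply Lemma 2 with $x=4d\log p$, taking $d=|T|$ for the last bound. This shows that (9) fails with probability at most
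$$2\sum_{d\ge1}p^{-3d}+p^{-4}\le1/p.$$

Suppose that $|W|\le m$. Put $H=X_W^TX_W$ and $B=(\Sigma_{WW})^{-1}$. Condition W$(m,\gamma)$ gives
$$B/\gamma\preceq H^{-1}\preceq B.\tag{10}$$
For $u\in W$, let $d_u$ be the normalized residual of $x_u$ on $X_{W\setminus\{u\}}$. The Gram matrix of the $d_u$ is $H^{-1}$ rescaled to have unit diagonal. By Lemma 1 and (10), $H^{-1}\preceq2\gamma\,\mathrm{diag}(H^{-1})$. Hence
$$\sum_{u\in W}d_ud_u^T\preceq2\gamma I.\tag{11}$$

**Lemma 5.** *Suppose that (9) holds, $\ell\ge16\gamma\nu^2$, $S$ is $\ell$-stable and $|W|\le m$. Then*
$$\|(P_W-P_S)y\|^2\le3\gamma\ell|O|,\qquad |A|\le28\gamma^2|O|+16\gamma\delta^2/\ell.$$

*Proof.* The first claim is trivial if $O$ is empty. Otherwise, let $\tilde X=(I-P_S)X_O$, $G=\tilde X^T\tilde X$ and $r=\tilde X^Ty$. Then $G^{-1}=(H^{-1})_{OO}$, so (10) gives $B_{OO}/\gamma\preceq G^{-1}\preceq B_{OO}$.

By Lemma 1, $B_{OO}=\sum_ib_ib_i^T$ with $\|b_i\|_0\le2$. Each vector $\tilde Xb_i$ is orthogonal to $X_S$, and lies in the span of $X_S$ and at most two further predictors. Stability therefore implies $(b_i^Tr)^2\le3\ell\,b_i^TGb_i$. Summing over $i$,
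$$\|(P_W-P_S)y\|^2=r^TG^{-1}r\le r^TB_{OO}r\le3\ell\,\mathrm{tr}(B_{OO}G)\le3\gamma\ell|O|.$$

For the second claim, take $u\in A$. The vector $P_Sd_u$ lies in the span of $X_S$ and is orthogonal to $X_{S\setminus\{u\}}$. It is thus a multiple of the direction removed by deleting $u$, and stability implies
$$(d_u^TP_Sy)^2\ge\ell\,\|P_Sd_u\|^2.$$
Since $P_W-P_S$ has rank $|O|$, (11) gives
$$\sum_{u\in A}\|P_Sd_u\|^2=|A|-\sum_{u\in A}\|(P_W-P_S)d_u\|^2\ge|A|-2\gamma|O|.$$
Also $d_u^TP_Ty=0$ for $u\in A$. A second use of (11) yields
$$\ell\,(|A|-2\gamma|O|)\le2\gamma\,\|P_Sy-P_Ty\|^2.\tag{12}$$
Now $P_Sy-P_Ty=(P_W-P_T)y-(P_W-P_S)y$. By (9), for any set $S$,
$$\|(P_W-P_T)y\|^2\le2\delta^2+2\nu^2|A|.\tag{13}$$
The right side of (12) is therefore at most $8\gamma\delta^2+8\gamma\nu^2|A|+12\gamma^2\ell|O|$. Since $8\gamma\nu^2\le\ell/2$, rearranging proves the claim. ∎

*Proof of Theorem 4.* We first show that every set visited satisfies $|S\cup T|\le m$. At the first level the empty set is stable, and $|T|\le m$.

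Consider a later level $\ell$. By induction, it starts from a $2\ell$-stable set $S_0$ with $|S_0\cup T|\le m$. Define
$$\Phi(S)=\mathrm{RSS}(S)+\tfrac43\ell|S|.$$
Every move decreases $\Phi$ by more than $\ell/3$. Lemma 5 at level $2\ell$ gives
$$\mathrm{RSS}(S_0)\le\mathrm{RSS}(T)+6\gamma\ell|T|,\qquad |S_0|\le29\gamma^2|T|+8\gamma\delta^2/\ell.$$
Hence
$$\Phi(S_0)\le\mathrm{RSS}(T)+45\gamma^2\ell|T|+11\gamma\delta^2.$$
For any $S$, the inequalities $\mathrm{RSS}(S)\ge\mathrm{RSS}(W)$ and (13), together with $2\nu^2\le\ell/3$, give
$$\Phi(S)\ge\mathrm{RSS}(T)-2\delta^2+\ell|S|.$$
Every set visited at this level therefore has $|S|\le45\gamma^2|T|+13\gamma\delta^2/\ell$, and so $|S\cup T|\le m$. This completes the induction.

The same two bounds on $\Phi$ show that each level has at most $3m$ moves. The Gram matrix of $(X,y)$ costs $O(np^2)$ to form. Sweeping it on a predictor costs $O(p^2)$, and each candidate move can then be evaluated in constant time. This proves part 3.

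For part 1, apply Lemma 5 to $S=\hat S$ with $\ell=\lambda$. By (9),
$$\begin{aligned}\|P_Sy-\mu\|&\le\|(I-P_W)\mu\|+\|(P_W-P_S)y\|+\|P_W\epsilon\|\\&\le\delta+\sqrt{3\gamma\lambda|T|}+\nu\sqrt{29\gamma^2|T|+16\gamma\delta^2/\lambda}.\end{aligned}$$
The stated bound follows from $\nu^2\le\lambda/(16\gamma)$.

For part 2, we have $\delta=0$, so $|A|\le28\gamma^2|O|$. For $u\in O$, the vector $d_u$ lies in the range of $P_W-P_S$, and
$$(d_u^T\mu)^2=\frac{\beta_u^2}{(H^{-1})_{uu}}\ge\frac{\beta_u^2}{B_{uu}}\ge\frac{\beta_u^2}{(\Sigma^{-1})_{uu}}\ge20\gamma^2\lambda.$$
By (11), Lemma 5 and (9),
$$20\gamma^2\lambda|O|\le2\gamma\|(P_W-P_S)\mu\|^2\le4\gamma\left(3\gamma\lambda+29\gamma^2\nu^2\right)|O|\le\tfrac{77}{4}\gamma^2\lambda|O|.$$
Thus $O$ is empty, and then so is $A$. ∎

*Proof of Corollary 4.1.* Let $m=184k$ and $m'=\min(m,p)$. For a set $W$ of size $m'$, the matrix $X_W\{(\Sigma_0)_{WW}\}^{-1/2}$ has independent standard normal entries. Its singular values lie within $\sqrt{m'}+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

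Take $x^2=2(m'+2)\log p$ and a union bound over $W$. If $n\ge Ck\log p$, all these singular values lie in $[\frac56\sqrt n,\frac76\sqrt n]$ with probability at least $1-1/p$. Then W$(m,2)$ holds with $\Sigma=\frac{25}{36}n\Sigma_0$.

Apply Theorem 4 conditionally on $X$, with $\gamma=2$ and $T$ the support of $\beta$. This gives the in-sample bound and the statement on support recovery. Since $\hat\beta-\beta$ has at most $m$ nonzero entries, W$(m,2)$ also gives the bound on $(\hat\beta-\beta)^T\Sigma_0(\hat\beta-\beta)$. ∎

### A.6 Proof of Theorem 5

Choose $\eta>0$ small enough that $X^TX-p\eta^2I=RR^T$ for some $p\times p$ matrix $R$. Take $p+p^2$ orthonormal vectors $\xi_l$ and $\zeta_{il}$, with $1\le i,l\le p$. Set $a_{i0}=0$ and
$$a_{il}=a_{i,l-1}+R_{il}\,\xi_l+\eta\,\zeta_{il}.$$
Let the columns of $X^*$ be the $\xi_l$ and the $a_{il}$ with $l\ge1$.

Each $\xi_l$ and each $\zeta_{il}$ is a combination of at most three columns of $X^*$. There is thus a square matrix $B$, with at most three nonzero entries per column, such that $X^*B$ has orthonormal columns. It follows that $(X^{*T}X^*)^{-1}=BB^T$, which has factor width at most three.

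The vectors $a_{1p},\dots,a_{pp}$ have Gram matrix $RR^T+p\eta^2I=X^TX$. Since $p+p^2\le n+p^2$, there is a linear isometry of the column space into $\mathbb R^{n+p^2}$ that sends each $a_{ip}$ to $(x_i,0)$. Applying it to $X^*$ completes the construction. ∎
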